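# Sample-optimal principal eigenstate classical shadows with polylogarithmic quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose copies of an unknown $q$-qubit state arrive one at a time. Its largest eigenvalue exceeds $1/2$, its spectral gap is at least $\gamma$, and its top eigenvector is $|\phi\rangle$. We want a classical record that predicts $\langle\phi|O|\phi\rangle$ to accuracy $\epsilon$ for an observable named later, with $\|O\|_\infty\le1$ and $\mathrm{Tr}(O^2)\le B$. We give a protocol that uses the optimal number $\mathcal O(\sqrt B/\epsilon+1/(\gamma\epsilon)^2)$ of copies and never stores more than $\mathcal O(\gamma^{-2}\log^{5/2}(2B/\epsilon))$ of them. For constant gap, its circuit has size nearly linear in the number of copies and quadratic in $q$. Earlier protocols with square-root dependence on $B$ measure $\Omega(\sqrt B)$ copies at once, even for pure states. We prove that this is unavoidable when only classical information passes from one joint measurement to the next.

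## 1. Introduction

Joint measurements save samples at the price of other resources. The copies must wait in quantum memory until the last one arrives, and the measurement must then be compiled into a circuit. Classical shadows illustrate the tension. Random Clifford measurements predict observables of squared Frobenius norm $B$ from $\mathcal O(B/\epsilon^2)$ copies, with a small circuit acting on one copy at a time [HKP20]. For pure states, a joint measurement lowers the count to
$$s^*:=\sqrt B/\epsilon+1/\epsilon^2$$
[GPS22]. That measurement acts on all $s^*$ copies, and the implementation proposed for it needs resources polynomial in the dimension.

Grier, Pashayan and Schaeffer [GPS24] extended the joint measurement approach to noisy inputs through the following task.

> **Principal eigenstate classical shadows**
>
> *Learning.* Receive copies of a state $\rho$ with top eigenvector $|\phi\rangle$ and top eigenvalue $1-\eta>1/2$. Produce a classical record.
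>
> *Estimation.* Receive the record and a Hermitian $O$ with $\|O\|_\infty\le1$ and $\mathrm{Tr}(O^2)\le B$. Return $\langle\phi|O|\phi\rangle$ to within $\epsilon$.

Their main theorem has three regimes, which together amount to $\mathcal O(s^*+B\eta/\epsilon^2+\eta/\epsilon^{5/2})$ copies. They list the low-memory version of the task as an open problem. We show that the optimal sample complexity, a polylogarithmic memory and a small circuit can all be had at once.

### 1.1 Main result

Throughout, $B\ge1$, $0<\epsilon\le1$, and the dimension is padded to $d=2^q$. The learner knows a lower bound $\gamma$ on the gap between the two largest eigenvalues, and does not know $\eta$. The gap is at least $1-2\eta$, so $\gamma$ is a constant whenever $\eta$ is bounded away from $1/2$.

**Theorem 1.** *Let $Q=\gamma^{-2}\log^{5/2}(2B/\epsilon)$. There is a protocol for principal eigenstate classical shadows that succeeds with probability at least $0.9$ and has the following costs.*

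1. *It reads $s=\mathcal O\big(\sqrt B/\epsilon+1/(\gamma^2\epsilon^2)\big)$ copies of $\rho$, one at a time.*
2. *It uses $\mathcal O(Qq)$ qubits of quantum memory, ancillas included.*
3. *It uses $\mathcal O(sq(Q+q))$ one- and two-qubit gates and measurements.*
4. *The record consists of $\mathcal O(s)$ stabilizer states on $q+1$ qubits and $\mathcal O(s)$ further bits. Estimation takes time $\mathrm{poly}(s,q)$, given the matrix elements of $|1\rangle\langle1|\otimes O$ between the recorded states.*

*Sequential repetition handles $M$ observables with total failure probability $\delta$. It multiplies the number of copies by $\mathcal O(\log(2M/\delta))$ and leaves the quantum memory unchanged.*

The matrix elements in item 4 are computable in time $\mathrm{poly}(q)$ if, for example, $O$ projects onto a stabilizer code [Bra+19]. The whole protocol then runs in polynomial time. We have not tried to optimize the constants, which are large.

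| Protocol | Copies consumed | Copies held at once |
|---|---|---|
| [GPS24], constant gap | $s^*+B\eta/\epsilon^2+\eta/\epsilon^{5/2}$ | $\min\{s^*,\,1/\eta+1/\sqrt\epsilon\}$ |
| [SSW26] followed by [GPS22] | $s^*(1+\eta/\gamma^2)$ | at least $s^*$ |
| Theorem 1 | $\sqrt B/\epsilon+1/(\gamma\epsilon)^2$ | $\gamma^{-2}\log^{5/2}(2B/\epsilon)$ |

For constant gap, the pure-state rate $s^*$ thus holds in all three regimes of [GPS24], with exponentially less memory than was previously used to reach that rate. With $B=d$ and constant $\epsilon$, a machine with $\mathcal O(q^{7/2})$ qubits turns $\mathcal O(2^{q/2})$ noisy copies into a shadow for arbitrary bounded observables. To our knowledge, the memory and gate bounds are new even for $\eta=0$.

Our second result shows that the sample count is optimal and that measuring small blocks cannot achieve it. An *$n$-block protocol* proceeds in rounds. Each round measures $n$ fresh copies with an arbitrary POVM, which may depend on earlier outcomes, and keeps only the outcome.

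**Theorem 2.** *Fix an integer $B\ge2$ and $\epsilon\le1/3$, and require success probability $2/3$.*

*(a) If, in every dimension, some $n$-block protocol solves the task for pure states with $s$ copies, then $sn\ge B/(90\epsilon^2)$.*

*(b) Every protocol for states with gap $\gamma$ needs $\Omega(1/(\gamma^2\epsilon^2))$ copies, already for a qubit.*

Taking $n=s$ in (a) and adding (b) shows that item 1 of Theorem 1 is optimal among dimension-independent bounds.

### 1.2 Technical challenges

Suppose we had $N$ copies of $(|\bot\rangle+e^{i\theta}|\phi\rangle)/\sqrt2$, where $|\bot\rangle$ is a known blank state and $\theta$ is common to all copies. A Clifford measurement of each would give an unbiased estimate of the *vector* $e^{i\theta}|\phi\rangle$ with covariance $\mathcal O(1)\cdot I$. Two independent averages $y,y'$ would then give an estimate $\langle y|O|y'\rangle$ with variance $\mathcal O(B/N^2+1/N)$, which is the optimal rate. Three obstacles stand in the way.

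First, drawing these superpositions from one store of copies makes the size of the store fluctuate by $\sqrt N$. We instead pass the phase down a binary tree of small stores, traversed depth first.

Second, the inputs are noisy, and purifying every store to high accuracy would cost too many samples. Many nodes of the tree are therefore faulty. We arrange that the quantities controlling the variance do not depend on faults higher in the tree.

Third, small stores transmit phase imperfectly. The signal is multiplied by a random factor whose fluctuations can far exceed $\epsilon$. We estimate this factor from the same run, at a scale chosen after the observable is known.

### 1.3 Related work

The purification step assumed in [GPS24] was justified in [GLL+25], extending [CFL+25]. Purification with many outputs is analyzed in [LTHC26, SSW26]. In particular, [SSW26] obtains $k$ copies of $\phi$ with constant fidelity from $\mathcal O(k+k\eta/\gamma^2)$ inputs, which gives the second row of the table. For constant gap, our sample count is therefore already implied by the literature, and our contribution is the memory and the running time. Lemma 4 below is a purification statement of the one-site kind studied in [LTHC26]. We prove it using repeated symmetrization, an idea from [Bar+97], because we need linear workspace.

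Joint measurements for shadows of $\rho$ itself appear in [GLM24, PSW25]. Nayak and Zhou [NZ26] determine the effect of block size on tomography and raise the question of persistent quantum memory.

Several of our ingredients are borrowed. Ioannou and Mosca [IM08] build a reference with a random phase from copies of unknown states; see also [TWZ25]. Drawing coherence repeatedly from a ladder is due to Åberg [Åbe14], and the coherence available from a bounded store is studied for lasers in [BSBW21]. The sine window is standard in phase estimation [BDM99]. Huggins et al. [Hug+22] read amplitudes from Clifford shadows of a superposition with a known state.

### 1.4 Open problems

We do not know the least memory compatible with optimal sample complexity, since Theorem 2 does not constrain general streaming protocols. The exponent $5/2$ and the factor $\gamma^{-2}$ in $Q$ may both be improvable. It would also be useful to handle several leading eigenvectors in small memory.

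## 2. Abbreviated preliminaries

Write $\rho=\sum_i\lambda_i|\phi_i\rangle\langle\phi_i|$ with decreasing eigenvalues. Put $|\phi\rangle=|\phi_1\rangle$, $\phi=|\phi\rangle\langle\phi|$ and $P=I-\phi$. For $\mathbf e\in\mathbb N^d$, the *occupation state* $|\mathbf e\rangle$ is the normalized symmetrization of $\bigotimes_i|\phi_i\rangle^{\otimes e_i}$.

**Cells and strings.** A *cell* has state space $\mathbb C|\bot\rangle\oplus\mathbb C^d$. It is stored in $q+1$ qubits, with $|\bot\rangle=|0\rangle|0^q\rangle$ and with $|x\rangle\in\mathbb C^d$ encoded as $|1\rangle|x\rangle$. The first qubit is the *flag*. A *string* has state space $\bigoplus_{k\ge0}(\mathbb C^d)^{\otimes k}$ and is stored as occupied cells followed by blank ones. All our strings have bounded length.

**Popping.** Given a unit vector $w=(w_0,\dots,w_t)$, a *pop with window $w$* is the following isometry on strings of length at least $t$:
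$$|x_1\cdots x_k\rangle\longmapsto\sum_{j=0}^t w_j\,|x_1\cdots x_j\rangle\otimes|x_{j+1}\cdots x_k\rangle .$$
The first factor is the output and the second is the remainder. To implement a pop, prepare $\sum_jw_j|1^j0^{t-j}\rangle$. Controlled on the $i$th bit, move the front cell to output position $i$ and shift the rest forward. The control bits now equal the output flags, so CNOTs erase them. On an array of $k$ cells this takes $\mathcal O(tkq)$ gates.

**Two measurements.** Measuring a cell in a uniformly random Clifford basis takes $\mathcal O(q^2)$ gates [BM21] and yields a stabilizer state $|\psi\rangle$. The resulting *snapshot* is the vector
$$v=2(2d+1)\,\langle\psi|\bot\rangle\,(\langle1|\otimes I)|\psi\rangle\in\mathbb C^d .$$
On a pair of cells we also measure the *interference observable*
$$X=2\sum_{x=1}^d\big(|\bot,x\rangle\langle x,\bot|+|x,\bot\rangle\langle\bot,x|\big).$$
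To do so, measure the parity of the flags. If it is even, return $0$. Otherwise a swap test gives $\pm2$.

The *mean operator* of a statistic $F$ of measurement outcomes is the operator $\widehat F$ such that $\mathbb EF=\mathrm{Tr}(\widehat F\varrho)$ for every state $\varrho$ of the cells. For statistics measured on disjoint cells, the mean operator of the product is the tensor product.

**Lemma 3.** *For a unit vector $u\in\mathbb C^d$, the mean operator of $\langle u|v\rangle$ is $2|\bot\rangle\langle u|$. The mean operator of $|\langle u|v\rangle|^2$ is*
$$4\,\tfrac{2d+1}{2d+2}\big(I+|\bot\rangle\langle\bot|+|u\rangle\langle u|\big)\preceq8I .$$

*Proof.* Put $D=2d$ and $A=|\bot\rangle\langle u|$, so that $\langle u|v\rangle=2(D+1)\langle\psi|A|\psi\rangle$ and $\mathrm{Tr}A=0$. The outcome has density $D\langle\psi|\varrho|\psi\rangle$ relative to a uniform stabilizer state, whose first three moments are the Haar moments [KG15]. Hence
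$$\mathbb E\langle\psi|A|\psi\rangle=\frac{\mathrm{Tr}(\varrho A)}{D+1},\qquad \mathbb E|\langle\psi|A|\psi\rangle|^2=\frac{1+\mathrm{Tr}\,\varrho(AA^\dagger+A^\dagger A)}{(D+1)(D+2)}.\qquad\square$$

Call a statistic *neutral* if its mean operator commutes with the number of occupied cells. By Lemma 3 and polarization, all entries of $vv'^\dagger$ are neutral, whether the snapshots $v,v'$ come from the same cell or from different cells. Outcomes of $X$ are neutral too. For different cells, $X$ is the mean operator of $\mathrm{Re}\,\mathrm{Tr}(vv'^\dagger)$.

## 3. Outline of the main theorem

This section describes the components of the learner. The first turns raw copies into a symmetric state at a constant rate. It is proved in Appendix A.

**Lemma 4.** *There is a positive integer $K=\mathcal O(\gamma^{-2})$ with the following property. For every $m\ge K$, one can prepare a mixture $\omega_m$ of $m$-copy occupation states with $\mathbb E[m-e_1]\le K$. The preparation uses $\mathcal O(m)$ copies of $\rho$ in expectation, $\mathcal O(mq)$ qubits, and $\mathcal O(mq)$ gates per copy.*

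All sizes are determined by an integer $H\ge2$, chosen in Section 4.1. With $c_0=10^5$, set
$$t=\lceil c_0\sqrt H\rceil,\qquad \nu=\frac1{c_0H},\qquad m_0=\frac{2tK}{\nu},\qquad m=3Hm_0,\qquad N=m2^H. \tag{1}$$
Thus $m=\Theta(KH^{5/2})$. Let $w_j=\sqrt{2/(t+2)}\,\sin\frac{\pi(j+1)}{t+2}$ for $0\le j\le t$. This is the top eigenvector of the adjacency matrix of a path, so
$$\chi:=\sum_{j<t}w_jw_{j+1}=\cos\frac{\pi}{t+2}.$$
Define the string $|w_\theta\rangle=\sum_jw_je^{ij\theta}|\phi\rangle^{\otimes j}$.

The tree has two kinds of nodes. Each receives one input string.

* A **relay** prepares $\omega_{m_0}$, keeps $2t$ of its copies, and puts them in front of the input. It pops twice with window $w$, outputs the two popped strings, and discards the remainder.
* An **emitter** puts $\omega_m$ in front of the input. It pops $m$ times with window $(1,1)/\sqrt2$, outputs the $m$ resulting cells, and discards the remainder.

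The $2t$ copies of a relay are again in a mixture of occupation states. For the analysis, imagine that each relay independently draws one of these, and call the relay *good* if it draws $|\phi\rangle^{\otimes2t}$. A relay fails to be good with probability at most $2tK/m_0=\nu$.

A node outputs only its own copies. Its input matters only because it blurs the length of the remainder. The next three lemmas, proved in Appendix B, record the consequences.

**Lemma 5.** *A good relay is equivalent to measuring a phase $\theta$ on its input and outputting $|w_\theta\rangle^{\otimes2}$. On input $|w_{\theta'}\rangle$, the phase satisfies $\mathbb Ee^{i\theta}=\chi e^{i\theta'}$.*

Let $\tau$ be the one-copy marginal of $\omega_m$, so that $\mathrm{Tr}(P\tau)\le K/m$.

**Lemma 6.** *For any input, snapshots of two different cells of an emitter satisfy $\mathbb E\,vv'^\dagger=\tau$. On input $|w_\theta\rangle$, each snapshot satisfies $\mathbb E\langle\phi|v\rangle=\chi e^{i\theta}\langle\phi|\tau|\phi\rangle$.*

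**Lemma 7.** *In a tree of relays and emitters, the expectation of a neutral statistic of the cells in a subtree does not depend on the input to that subtree. Neutral statistics $F,F'$ of disjoint subtrees satisfy $\mathbb E[FF']=\mathbb EF\,\mathbb EF'$.*

Lemma 7 does not require any relay to be good.

## 4. The compound estimation procedure

**Learning.** Take a complete binary tree of height $H$ and put a relay at each internal vertex. Replace each leaf by a chain of $H$ relays followed by an emitter. A chain relay passes one output on and discards the other. The root receives the empty string.

Run the nodes depth first, so that the $2^H$ emitters act from left to right. Split the cells of each emitter into three parts of size $\ell=m/3$.

* Take snapshots of the first part.
* Pair the second part with the cells saved by the previous emitter, and measure $X$ on each pair.
* Save the third part for the next emitter.

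Unpaired cells at the two ends are discarded.

A *group of height $h$* is the set of $2^h$ emitters below a vertex at height $h$ in the binary tree. For a group $S$, let $y_S$ be the average of its snapshots. If $h\ge1$, let $S_0,S_1$ be its two halves. Let $c_S$ be the average of the $\ell$ outcomes of $X$ between the last emitter of $S_0$ and the first emitter of $S_1$.

Let $\mathsf L,\mathsf R$ be the two groups of height $H-1$. For $1\le h<H$, each contains $b_h=2^{H-1-h}$ groups of height $h$. For $r\in\mathbb C^d$ define
$$U_h^{\mathsf L}(r)=\frac1{b_h}\sum_S\mathrm{Re}\big(\langle r|y_{S_0}\rangle\langle y_{S_1}|r\rangle\big),\qquad C_h^{\mathsf L}=\frac1{b_h}\sum_Sc_S,$$
where $S$ runs over the groups of height $h$ in $\mathsf L$. Define $U_h^{\mathsf R}$ and $C_h^{\mathsf R}$ likewise. Finally, put
$$\zeta^2=K/N+B/N^2 .$$

**Estimation.** Compute $Y=\langle y_{\mathsf L}|O|y_{\mathsf R}\rangle$. If $|Y|\le\epsilon/2$, return $0$. Otherwise take the least $h\ge1$ with $b_h\le|Y|^2/\zeta^2$ and return
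$$E=\frac{\mathrm{sgn}(\mathrm{Re}\,Y)}{|Y|}\sqrt{\frac{U_h^{\mathsf R}(Oy_{\mathsf L})}{C_h^{\mathsf R}}\cdot\frac{U_h^{\mathsf L}(Oy_{\mathsf R})}{C_h^{\mathsf L}}}, \tag{2}$$
or $0$ if this is not a well-defined real number.

To interpret (2), write $\mu=\langle\phi|O|\phi\rangle$ and
$$y_S=\alpha_S|\phi\rangle+g_S,\qquad g_S\perp|\phi\rangle .$$
Then $Y$ approximates $\bar\alpha_{\mathsf L}\alpha_{\mathsf R}\mu$. The two ratios approximate $|\alpha_{\mathsf L}\mu|^2$ and $|\alpha_{\mathsf R}\mu|^2$, so the unknown factors cancel.

**Conditioning.** In the error analysis, including Appendix C, we condition on the root being good and on its phase. We absorb that phase into $|\phi\rangle$. By Lemma 5, the root then outputs $|w_\theta\rangle^{\otimes2}$ with $\theta=0$. The data used from $\mathsf L$ and from $\mathsf R$ are therefore independent, since the interference outcomes that join them are never used.

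The following two lemmas are proved in Appendix C.

**Lemma 8.** *There is a matrix $\Lambda\succeq0$ with $\mathrm{Tr}\Lambda=\mathcal O(K)$ such that, with $\Sigma=(I+\Lambda)/N$, every group $S$ of height $h<H$ satisfies*
$$\mathbb E\,g_Sg_S^\dagger\preceq24\cdot2^{H-h}\,\Sigma,\qquad \mathbb E|\alpha_S-1|^2\le10^{-4}.$$

**Lemma 9.** *Fix $r\in\mathbb C^d$ and $1\le h<H$. Put $\kappa=|\langle r|\phi\rangle|$ and $\Sigma_r=\langle r|\Sigma|r\rangle$. Let $\xi_1=K/N$, and let $\xi_h=1/b_h$ for $h\ge2$. In each of $\mathsf L$ and $\mathsf R$,*
$$\mathbb E\big(U_h(r)-\kappa^2C_h\big)^2=\mathcal O\big(\kappa^2\Sigma_r+b_h\Sigma_r^2+\kappa^4\xi_h\big),\qquad \Pr[C_h<1/2]\le25/b_h .$$

### 4.1 Choice of parameters

Choose the least $H\ge H_0$ for which $\zeta\le\epsilon/c_1$. Here $H_0$ and $c_1$ are sufficiently large absolute constants. The constants hidden in the error bounds below do not depend on them.

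*Proof of Theorem 1.* **Costs.** Increasing $H$ by one multiplies $N$ by a bounded factor, and $N=\mathcal O(K)$ when $H=H_0$. Hence $N=\mathcal O(\sqrt B/\epsilon+K/\epsilon^2)$. Since $N\ge K2^H$, we get $H=\mathcal O(\log(2B/\epsilon))$ and $m=\mathcal O(Q)$.

There are $2^H$ emitters and at most $(H+1)2^H$ relays. By Lemma 4 and (1), they consume $\mathcal O(N)$ copies in expectation. We abort at $100$ times this bound, which adds at most $0.01$ to the failure probability.

At any moment the memory holds at most $H$ waiting strings of $t$ cells, $\ell$ saved cells, and the workspace of one node. This is $\mathcal O(mq)$ qubits. The preparations, pops and measurements take $\mathcal O(Nq(m+q))$ gates.

The estimator depends on $O$ only through the $\mathcal O(N^2)$ numbers
$$\langle v|O|v'\rangle=4(2d+1)^2\langle\bot|\psi\rangle\,\langle\psi|\big(|1\rangle\langle1|\otimes O\big)|\psi'\rangle\,\langle\psi'|\bot\rangle .$$
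This proves items 1–4.

**Accuracy.** Lemma 8 gives $\|\Sigma\|_\infty=\mathcal O(\zeta^2)$ and
$$\mathrm{Tr}(O\Sigma O\Sigma)\le\frac{B+2\,\mathrm{Tr}\Lambda+(\mathrm{Tr}\Lambda)^2}{N^2}=\mathcal O(\zeta^2).$$
By Lemma 8 and the independence of the two halves, each of
$$|\langle\phi|O|g_S\rangle|^2,\qquad \langle y_S|O\Sigma O|y_S\rangle\quad(S=\mathsf L,\mathsf R),\qquad |\langle g_{\mathsf L}|O|g_{\mathsf R}\rangle|^2$$
has expectation $\mathcal O(\zeta^2)$. Put $\kappa_S=|\langle y_S|O|\phi\rangle|$. By Markov's inequality, with probability at least $0.97$ the following hold for $S=\mathsf L,\mathsf R$:
$$|\alpha_S-1|\le0.1,\quad \kappa_S=|\alpha_S\mu|+\mathcal O(\zeta),\quad \Sigma_{Oy_S}=\mathcal O(\zeta^2),\quad Y=\bar\alpha_{\mathsf L}\alpha_{\mathsf R}\mu+\mathcal O(\zeta). \tag{3}$$

If $|\mu|\le\epsilon/3$, then (3) gives $|Y|\le\epsilon/2$, and the answer $0$ is correct.

Now let $|\mu|>\epsilon/3$. Under (3), the numbers $|Y|,\kappa_{\mathsf L},\kappa_{\mathsf R}$ lie in $[|\mu|/2,2|\mu|]$, and $\mathrm{Re}\,Y$ has the sign of $\mu$. If $|Y|\le\epsilon/2$, then $|\mu|\le\epsilon$, and $0$ is again correct. Otherwise the selected $h$ satisfies
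$$b_h\le4\mu^2/\zeta^2,\qquad\text{and either } h=1\text{ or } b_h>\mu^2/(8\zeta^2). \tag{4}$$
Condition (4) describes a nonrandom set of at most six heights. Each of them has $\xi_h\le8\zeta^2/\mu^2$ and $b_h\ge\min\{2^{H_0-2},c_1^2/72\}$.

Fix one such height. Condition on data from $\mathsf L$ satisfying the first three bounds in (3), and apply Lemma 9 in $\mathsf R$ with $r=Oy_{\mathsf L}$. All three error terms are $\mathcal O(\mu^2\zeta^2)$. The same holds with $\mathsf L$ and $\mathsf R$ exchanged. Apply Markov's inequality and take a union bound over these at most twelve cases. Outside a further event of probability $0.02$, we get
$$\frac{U_h^{\mathsf R}(Oy_{\mathsf L})}{C_h^{\mathsf R}}=\kappa_{\mathsf L}^2+\mathcal O(|\mu|\zeta)=|\alpha_{\mathsf L}\mu|^2\big(1+\mathcal O(\zeta/|\mu|)\big),$$
and likewise for the other ratio. Since $|Y|=|\alpha_{\mathsf L}\alpha_{\mathsf R}\mu|(1+\mathcal O(\zeta/|\mu|))$, formula (2) gives $E=\mu+\mathcal O(\zeta)$. This is within $\epsilon$ of $\mu$ when $c_1$ is large.

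The total failure probability is at most $0.01+\nu+0.03+0.02<0.1$. Taking medians over independent runs proves the final claim. $\square$

### 4.2 Comparison to alternative approaches

On pure inputs, every choice of parameters in the purify–measure–average scheme of [GPS24] gives a block protocol. By Theorem 2(a), a block protocol with $\mathcal O(s^*)$ copies needs blocks of size $\Omega(\min\{B,\sqrt B/\epsilon\})$. Conversely, blocks that fit in our memory force $s=\Omega(B/(Q\epsilon^2))$, even with arbitrary adaptive POVMs. For constant $\epsilon$ and $\gamma$, carrying a few short strings between blocks therefore gives a nearly quadratic saving in samples. Theorem 2 is proved in Appendix D.

## Appendix A. Growing a symmetric state

We prove Lemma 4 with $K=\lceil C/\gamma^2\rceil$, for a sufficiently large absolute constant $C$. In this appendix $m\ge K$ is arbitrary.

### A.1 One step

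Suppose we hold $R-1$ copies in a symmetric state. A *step with parameter $\beta$* appends a fresh copy and measures the symmetric projector $\Pi$ on all $R$ copies. If the outcome is symmetric, we keep the last copy with probability $\beta$. In every other case we discard it.

To implement the measurement, prepare an index in the uniform superposition $|+\rangle$ over $1,\dots,R$. Let $W$ swap the indexed copy with the last one. On vectors symmetric in the first $R-1$ copies, $\langle+|W|+\rangle=\Pi$. Apply $W$, test whether the index is $|+\rangle$, and apply $W$ again. The symmetric component passes the test with certainty, the orthogonal component fails it with certainty, and $W^2=I$ restores either one. With a unary index this takes $\mathcal O(Rq)$ gates and qubits.

Let the current state be $|\mathbf e\rangle$ and the fresh copy be $|\phi_j\rangle$. With $\mathbf f=\mathbf e+\mathbf 1_j$,
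$$\Pi|\mathbf e\rangle|\phi_j\rangle=\sqrt{f_j/R}\,|\mathbf f\rangle,\qquad |\mathbf f\rangle=\sum_i\sqrt{f_i/R}\,|\mathbf f-\mathbf 1_i\rangle|\phi_i\rangle .$$
Trace out discarded copies in the eigenbasis. The process is then a Markov chain on occupation states. For $i\ne j$, both measurement branches contain $|\mathbf f-\mathbf 1_i\rangle|\phi_i\rangle$ with squared amplitude $f_if_j/R^2$.

Put $a=e_1$ and $k=R-1-a$, and define
$$u=\lambda_1(a+1),\qquad u'=\sum_{j\ge2}\lambda_j(e_j+1)\le\lambda_2k+\eta\le\lambda_1(k+1).$$
The moves that change $(a,k)$ are as follows.

| New value | $(a+1,k)$ | $(a,k+1)$ | $(a+1,k-1)$ | $(a-1,k+1)$ |
|---|---|---|---|---|
| Probability | $\beta u/R$ | $\beta u'/R$ | $(2-\beta)uk/R^2$ | $(2-\beta)u'a/R^2$ |

Call the first two moves *growth* and the last two *exchange*. We have
$$\Pr[k\text{ increases}\mid\text{growth}]=\frac{u'}{u+u'}\le\frac{k+1}{R+1}. \tag{5}$$
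Call a state *healthy* if $a\ge k$. From a healthy state, growth has probability at least $\beta/4$.

### A.2 The schedule

Start with one copy and run three stages.

1. Use $\beta=1$ until the size is $r_0=\lceil768/\gamma\rceil$.
2. Use $\beta=\gamma/512$ until the size is $r_1=\lceil\gamma m\rceil$. Note that $r_0\le r_1\le m$.
3. Use $\beta=1$ until the size is $m$. If $16m$ steps do not suffice, discard everything and start again.

**Stage 1.** Since $u+u'\ge1$, growth has probability at least $1/R$. The stage takes $\mathcal O(r_0^2)=\mathcal O(m)$ steps in expectation.

**Stage 2.** Let $L=4/\gamma$ and $\Phi=k/(a+L+1)$, so that $1+\Phi=(R+L)/(a+L+1)$. First observe that
$$\lambda_1\frac{a+1}{a+L+2}-\lambda_2\frac a{a+L}\ \ge\ \frac1{a+L}\Big(\gamma a+\lambda_1\frac{L-a}{a+L+2}\Big)\ \ge\ \frac\gamma{32}. \tag{6}$$
Indeed, if $a\le L/2$, the second term in parentheses is at least $1/8=\gamma L/32$. If $a\ge L/2$, that term is at least $-1\ge-\gamma a/2$, and $a\ge(a+L)/3$.

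Consider the potential $R^2\Phi$. By (6) and $\gamma R\ge32$, exchange moves contribute to its expected increment at most
$$\begin{aligned}&(2-\beta)\frac{R+L}{a+L+1}\Big(-\lambda_1k\frac{a+1}{a+L+2}+(\lambda_2k+\eta)\frac a{a+L}\Big)\\&\qquad\le(2-\beta)\Big(-\frac{\gamma R\Phi}{32}+\frac{1+\Phi}2\Big)\le1-\frac{\gamma R\Phi}{64}.\end{aligned}$$
Conditional on growth, (5) bounds the new value of $\Phi$ in expectation by
$$\Phi+\frac\Phi{R+1}+\frac{1+\Phi}{(R+1)^2}.$$
The potential then rises in expectation by at most $(3R+3)\Phi+1\le4R\Phi+1$. Growth has probability at most $\beta$, so the total drift is at most $2-\gamma R\Phi/128$.

In an unhealthy state, $k\ge a+1$ and $k\ge R/2\ge L$. Thus $\Phi\ge1/2$, and the drift is at most $-1$. In a healthy state the drift is at most $2$, and the expected number of healthy steps is at most $4r_1/\beta=\mathcal O(m)$. The initial potential is $\mathcal O(\gamma^{-2})=\mathcal O(m)$. Sum the drifts up to a finite time and pass to the limit by Fatou's lemma. This gives
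$$\mathbb E[\text{final potential}]+\mathbb E[\text{number of unhealthy steps}]=\mathcal O(m).$$
So the stage takes $\mathcal O(m)$ steps in expectation and ends with $\mathbb E\Phi=\mathcal O(1/(\gamma^2m))$.

**Stage 3.** We claim that
$$Z=\frac{k+1}{R+1}+\frac1R$$
is a supermartingale. By (5), growth does not increase the first term in expectation. Exchange increases it in expectation by
$$\frac{u'a-uk}{R^2(R+1)}\le\frac{u}{R^2(R+1)}.$$
Growth has probability at least $u/R$ and lowers the second term by $1/(R(R+1))$, which compensates.

Initially $Z\le2\Phi+2/R$, so its mean is some $z_0=\mathcal O(1/(\gamma^2m))$. For large $C$ we have $z_0\le1/8$. An unhealthy state has $Z\ge1/2$, so by the maximal inequality one is visited with probability at most $1/4$. The expected number of healthy steps is at most $4m$, so there are $16m$ of them with probability at most $1/4$.

The stage therefore succeeds with probability at least $1/2$. Conditional on success, $\mathbb Ek\le2z_0(m+2)=\mathcal O(\gamma^{-2})$, with a constant independent of $C$. This is at most $K$ for large $C$. The expected number of attempts is at most two, which proves Lemma 4. $\square$

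## Appendix B. Relays and emitters

*Proof of Lemma 5.* Write strings in the eigenbasis. Every word has a unique form $1^kz$, where $z$ is a possibly empty word that does not begin with $1$. The bras $\langle\theta,z|=\sum_ke^{-ik\theta}\langle1^kz|$ satisfy
$$\sum_z\int_0^{2\pi}\frac{d\theta}{2\pi}\,|\theta,z\rangle\langle\theta,z|=I .$$
Discarding the remainder is equivalent to measuring it with this POVM and forgetting the outcome. On input $|y\rangle$, the state before the remainder is discarded is
$$\sum_{j,j'}w_jw_{j'}|1^j\rangle\,|1^{j'}\rangle\,|1^{2t-j-j'}y\rangle .$$
Applying $\langle\theta,z|$ to the last factor leaves $e^{-2it\theta}\langle\theta,z|y\rangle\,|w_\theta\rangle^{\otimes2}$. This identifies the Kraus operators, so it also covers inputs entangled with other registers.

For $y=w_{\theta'}$, the phase has density $|\sum_jw_je^{ij(\theta'-\theta)}|^2/2\pi$. Integrating against $e^{i\theta}$ gives $\chi e^{i\theta'}$. $\square$

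*Proof of Lemma 6.* By linearity, take a pure symmetric state $\Omega$ in place of $\omega_m$, and a pure input $y$. For $J\subseteq[m]$, let $V_J$ move the first $|J|$ symbols of a string into the cells $J$, leaving the other cells blank. These maps are isometries with orthogonal ranges. The emitter produces $2^{-m/2}\sum_JV_J|\Omega y\rangle$.

Put $\Omega_u=(\langle u|\otimes I)\Omega$. Since $\Omega$ is symmetric, applying $|\bot\rangle\langle u|$ to cell $j$ gives
$$2^{-m/2}\sum_{J\not\ni j}V_J|\Omega_uy\rangle .$$
For two different cells, these vectors have inner product $\|\Omega_u\|^2/4=\langle u|\tau|u\rangle/4$. With Lemma 3, this proves the first claim.

For $u=\phi$ and $y=w_\theta$, the same formula gives
$$\mathbb E\langle\phi|v\rangle=\langle\Omega y|\Omega_\phi y\rangle=\sum_jw_jw_{j+1}e^{i\theta}\,\langle\Omega|\big(|\Omega_\phi\rangle\otimes|\phi\rangle\big)=\chi e^{i\theta}\|\Omega_\phi\|^2,$$
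where the last step uses the symmetry of $\Omega$ again. $\square$

*Proof of Lemma 7.* A node adds a fixed number of copies and then rearranges cells. Its channel is therefore covariant under multiplying each occupied cell by a common phase. Pull the mean operator of a neutral statistic back to the outputs of the top node of the subtree. The result $A$ commutes with the total output length.

Let this node have $p$ copies of its own, which we may take to be in a pure state. Decompose its isometry as $\sum_{j\le p}T_j$, where $T_j$ outputs $j$ copies in total. Cross terms $T_j^\dagger AT_{j'}$ with $j\ne j'$ vanish. Moreover, $T_j$ prepares a fixed vector on the outputs and on the first $p-j$ cells of the remainder, and leaves the input untouched behind them. So each $T_j^\dagger AT_j$ is a multiple of the identity.

The statistic thus pulls back to a scalar at the input. For disjoint subtrees, the tensor product pulls back to the product of the two scalars. $\square$

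We will also use two symmetries.

**Permutation symmetry.** The copies owned by a node are in the symmetric subspace. Hence the channel of a relay is unchanged by swapping its outputs, and the channel of an emitter is unchanged by permuting its cells.

**Reflection symmetry.** Apply $2\phi-I$ to every occupied cell. This fixes each occupation state up to sign, so every node is covariant, even after conditioning on which relays are good. It also fixes $|w_\theta\rangle$.

## Appendix C. Mean and variance of the estimator

For $1\le h<H$, let $\Gamma_h=\mathbb E\,vv'^\dagger$, where $v,v'$ are snapshots from opposite halves of a group of height $h$. By Lemma 7, we may compute $\Gamma_h$ with an empty input to the group. By permutation symmetry, it is Hermitian and does not depend on the chosen cells. By reflection symmetry, it commutes with $\phi$. We also have $\mathbb Ec_S=\mathrm{Tr}\,\Gamma_h$ for each group $S$ of height $h$.

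Write $\Gamma_h^\perp=P\Gamma_hP$. The purpose of the chains is to ensure that
$$\|\Gamma_h^\perp\|_1\le4\nu^H. \tag{7}$$
To prove (7), condition on which relays are good in the chain above $v$. If one of them is good, condition also on its phase. By Lemma 5, $v$ is then independent of $v'$, and reflection symmetry gives $\mathbb E\,Pv=0$. This case contributes nothing.

The remaining case has probability at most $\nu^H$. For any two-cell state $\varrho$, the matrix $\mathbb E\,vv'^\dagger$ has entries $4\langle x,\bot|\varrho|\bot,x'\rangle$, so its trace norm is at most $4$. This proves (7).

### C.1 Proof of Lemma 8

Set
$$\Lambda=mP\tau P+N\sum_{h=1}^{H-1}|\Gamma_h^\perp| .$$
By (1) and (7), $\mathrm{Tr}\Lambda\le K+4Hm(2\nu)^H=\mathcal O(K)$.

Expand $\mathbb E\,g_Sg_S^\dagger$ over ordered pairs of the $\ell2^h$ snapshots in $S$. In the semidefinite order:

* pairs consisting of the same snapshot contribute at most $24I/(m2^h)$, by Lemma 3;
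* other pairs within one emitter contribute at most $2^{-h}P\tau P$, by Lemma 6;
* pairs from different emitters contribute at most $\sum_{h'}|\Gamma_{h'}^\perp|$.

The sum is at most $24\cdot2^{H-h}\Sigma$.

By convexity, it suffices to prove the second bound for a single emitter. Lemmas 3 and 6 give $\mathbb E|\alpha|^2\le1+24/m$. There are $2H-1$ relays between the root and the emitter. If they are all good, Lemmas 5 and 6 show that $\alpha$ has conditional mean $\chi^{2H}\langle\phi|\tau|\phi\rangle$. The complementary event has probability at most $2H\nu$. On it, the conditional mean still has modulus at most $1$, because $|2\langle\phi|\varrho|\bot\rangle|\le1$ for every state $\varrho$. Hence
$$\mathrm{Re}\,\mathbb E\alpha\ge1-H\pi^2/t^2-K/m-4H\nu .$$
Since $m\ge c_0^2K$, we conclude that $\mathbb E|\alpha-1|^2\le46/c_0^2+8/c_0\le10^{-4}$. $\square$

### C.2 Proof of Lemma 9

The difference $U_h(r)-\kappa^2C_h$ is the average of $b_h$ statistics
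$$F_S=\mathrm{Re}\big(\langle r|y_{S_0}\rangle\langle y_{S_1}|r\rangle\big)-\kappa^2c_S .$$
These are neutral and belong to disjoint subtrees, so they are uncorrelated by Lemma 7.

**Mean.** The component of $\Gamma_h$ along $\phi$ cancels, leaving
$$|\mathbb EF_S|=\big|\langle r|\Gamma_h^\perp|r\rangle-\kappa^2\,\mathrm{Tr}\,\Gamma_h^\perp\big|\le\Sigma_r+\mathcal O(\kappa^2K/N).$$
Since $K/N\le\xi_h\le1$, the square of this is within the claimed bound.

**Variance.** Put $\Delta_S=\mathrm{Re}(\alpha_{S_0}\bar\alpha_{S_1})-c_S$. Then $F_S$ equals $\kappa^2\Delta_S$ plus three terms, whose moduli are at most
$$\kappa|\alpha_{S_0}||\langle r|g_{S_1}\rangle|,\qquad \kappa|\alpha_{S_1}||\langle r|g_{S_0}\rangle|,\qquad |\langle r|g_{S_0}\rangle||\langle r|g_{S_1}\rangle| .$$
The square of each is a product of neutral statistics of $S_0$ and $S_1$, so its expectation factors by Lemma 7. Lemma 8 gives $\mathbb E|\alpha_{S_i}|^2=\mathcal O(1)$ and $\mathbb E|\langle r|g_{S_i}\rangle|^2=\mathcal O(b_h\Sigma_r)$. The variance of the average is therefore
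$$\mathcal O\Big(\kappa^2\Sigma_r+b_h\Sigma_r^2+\kappa^4\max_S\mathbb E\Delta_S^2/b_h\Big).$$
The same factorization and $|c_S|\le2$ give $\mathbb E\Delta_S^2=\mathcal O(1)$. This settles $h\ge2$.

**The case $h=1$.** Since $mb_1=N/4$, it suffices to show that $\mathbb E\Delta_S^2=\mathcal O(K/m)$. Write $X=X^\phi+X^\perp$, where
$$X^\phi=2\big(|\bot,\phi\rangle\langle\phi,\bot|+|\phi,\bot\rangle\langle\bot,\phi|\big).$$
The two parts have orthogonal supports, so for the analysis we may suppose both are measured. A cell holds a state orthogonal to $\phi$ with probability $\frac12\mathrm{Tr}(P\tau)$. Hence $\mathbb E(X^\perp)^2\le4K/m$, and the same bound holds for the average of the $\ell$ outcomes of $X^\perp$.

What remains of $\Delta_S$ is a difference of two averages. One runs over the $\ell^2$ variables $\mathrm{Re}(\langle\phi|v\rangle\langle v'|\phi\rangle)$, and the other over the $\ell$ outcomes of $X^\phi$. Each variable uses one cell from each emitter, has mean operator $X^\phi$, and has second moment at most $64$.

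By permutation symmetry, all products of two such variables on disjoint cells have the same expectation. The coefficients in the difference sum to zero, so this common value cancels when we expand the square. Only pairs sharing a cell remain, and their total weight is at most $3/\ell$. The second moment is thus $\mathcal O(1/\ell)$, as required.

**The denominator.** By Lemma 8, Cauchy–Schwarz and (7),
$$\mathbb EC_h=\mathbb E[\alpha_{S_0}\bar\alpha_{S_1}]+\mathrm{Tr}\,\Gamma_h^\perp\ge0.9 .$$
The variables $c_S$ are uncorrelated and bounded by $2$, so $\mathrm{Var}\,C_h\le4/b_h$. Chebyshev's inequality gives $\Pr[C_h<1/2]\le25/b_h$. $\square$

## Appendix D. Lower bounds

### D.1 Proof of Theorem 2(a)

We use the second moment method. Let $s=nb$, where $b$ is the number of rounds. Fix $n,b,B,\epsilon$ and let $d\to\infty$. Hidden constants in this proof may depend on the fixed parameters.

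**Two experiments.** Let $G\in\mathbb C^{d\times B}$ and $g_0\in\mathbb C^d$ have independent standard complex Gaussian entries. Let $z$ be an independent uniform unit vector in $\mathbb C^B$. Put
$$g=\sqrt{3\epsilon}\,Gz+\sqrt{1-3\epsilon}\,g_0,\qquad|\phi\rangle=g/\|g\| .$$
In the *planted* experiment, $O$ projects onto the range of $G$. In the *null* experiment, $G$ is resampled independently before $O$ is defined. The target value tends in probability to $3\epsilon$ and to $0$, respectively. A correct protocol therefore forces the two laws of $(G,\text{transcript})$ to have total variation distance at least $1/3-o(1)$.

We may restrict each POVM to the symmetric subspace, of dimension $d_n=\binom{d+n-1}n$, and refine it to rank one. It is then described by a random unit vector $\Psi$ for which $\mathbb E|\Psi\rangle\langle\Psi|$ is maximally mixed on that subspace. The actual outcome has density $d_n|\langle\Psi|\phi^{\otimes n}\rangle|^2$ relative to the law of $\Psi$.

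Let $\mathbb Q$ be the law of $(G,\text{transcript})$ when every block is maximally mixed on the symmetric subspace. Define
$$L_\Psi(g)=\frac{|\langle\Psi|g^{\otimes n}\rangle|^2}{n!},\qquad f=\mathbb E_{z,g_0}\prod_{i=1}^bL_{\Psi_i}(g).$$
The planted density relative to $\mathbb Q$ differs from $f$ in $L^1(\mathbb Q)$ by at most
$$\mathbb E\big|\big(\|g\|^{2n}/(n!\,d_n)\big)^b-1\big|=o(1).$$

**Second moment.** Build $g'$ from the same $G$ and from independent $z',g_0'$. Then $\mathbb E_{\mathbb Q}f^2=\mathbb E\prod_iL_{\Psi_i}(g)L_{\Psi_i}(g')$, where the transcript is independent of $(g,g')$. Fix $z,z'$. The vectors $g,g'$ are jointly circular Gaussian, each with covariance $I$, and $\mathbb E\,gg'^\dagger=cI$ with $c=3\epsilon\langle z'|z\rangle$.

Wick's formula expands the expectation of a product of $p$ factors $L$ as $n!^{-p}$ times a sum over $(pn)!$ pairings. Each term is a monomial in $c,\bar c$ times a contraction of unit tensors $\Psi,\bar\Psi$, in which no tensor is joined to itself. By Cauchy–Schwarz, such a contraction is bounded by the product of the Euclidean norms of its tensors. We draw three conclusions.

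(i) Every product of a bounded number of factors has second moment $\mathcal O(1)$.

(ii) For each $\Psi$,
$$\mathbb E\,L_\Psi(g)L_\Psi(g')\le\sum_j\binom nj^2|c|^{2j}\le e^{n^2|c|^2}.$$
Indeed, exactly $\binom nj^2n!^2$ pairings have $j$ links in each direction between $g$ and $g'$.

(iii) For each POVM, $F(g,g')=\mathbb E_\Psi L_\Psi(g)L_\Psi(g')$ has variance $\mathcal O(d^{-1/2})$. To see this, expand the variance using independent $\Psi,\Psi'$. The only surviving pairings join a tensor of $\Psi$ to an oppositely conjugated tensor of $\Psi'$, along some $j\ge1$ legs. Contract these two tensors first. The squared norm of the result is the trace of the product of their $j$-copy marginals, which has mean $1/d_j\le1/d$. Each surviving term therefore has mean modulus at most $d^{-1/2}$.

Fix the outcomes before round $i$, and let $A=\prod_{j<i}L_{\Psi_j}(g)L_{\Psi_j}(g')$. For the POVM used in round $i$, conclusions (i)–(iii) and Cauchy–Schwarz give
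$$\mathbb E_{g,g'}[AF]\le e^{n^2|c|^2}\,\mathbb E_{g,g'}A+\mathcal O(d^{-1/4}).$$
The error is uniform in the history and in $z,z'$. Iterate over the rounds, and use $\mathbb E|\langle z'|z\rangle|^{2j}\le j!/B^j$. If $x:=9\epsilon^2sn/B<1$, we obtain
$$\mathbb E_{\mathbb Q}f^2\le\mathbb E\,e^{9\epsilon^2sn|\langle z'|z\rangle|^2}+o(1)\le\frac1{1-x}+o(1).$$

The planted law is thus within total variation distance $\frac12\sqrt{x/(1-x)}+o(1)$ of $\mathbb Q$. So is the null law, whose distance from $\mathbb Q$ equals that of the transcript marginals. It follows that $\sqrt{x/(1-x)}\ge1/3$. In all cases $x\ge1/10$, which is the claim. $\square$

### D.2 Proof of Theorem 2(b)

With Pauli matrices $\sigma_x,\sigma_z$, consider
$$\rho_\pm=\tfrac12\Big(I+\gamma\big(\pm2\epsilon\,\sigma_x+\sqrt{1-4\epsilon^2}\,\sigma_z\big)\Big).$$
Both states have gap $\gamma$. Their top eigenvectors give $\sigma_x$ the expectations $\pm2\epsilon$, so a correct protocol distinguishes the states with probability $2/3$. Their squared fidelity is
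$$\mathrm{Tr}(\rho_+\rho_-)+2\sqrt{\det\rho_+\det\rho_-}=1-4\gamma^2\epsilon^2 .$$
The trace distance between $s$ copies is therefore at most $\sqrt{4s\gamma^2\epsilon^2}$. It must be at least $1/3$, so $s\ge1/(36\gamma^2\epsilon^2)$. $\square$
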